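\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Bohemian Toeplitz Geometry:\\ Limits of Schmidt--Spitzer Curves and of Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
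\maketitle

\begin{abstract}
A matrix family is Bohemian if its entries come from a fixed finite set, called the population. We study Bohemian Toeplitz matrices with any fixed number of subdiagonals and a full upper triangle. For all but countably many sequences of entries, the spectra and the Schmidt--Spitzer curves of the truncated symbols converge to one explicit set, and the eigenvalues have a limiting distribution. If the population lies in a lattice, every exception is eventually periodic. Outside a set of sequences of Hausdorff dimension zero, the limit is a finite union of analytic arcs and the curves converge exponentially fast. For periodic entries the limit of the curves can contain a disk, and with two subdiagonals it can fail to exist. These results correct and strengthen a theorem of Corless, Labahn, Piponi and Rafiee Sevyeri. Finally, for every finite population, the eigenvalue plot of the whole family converges both as a set and as a measure.
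\end{abstract}

\section{Introduction}

A family of matrices is called \textsl{Bohemian} when the entries are restricted to one finite \textsl{population}. Plots of all the eigenvalues of such a family can be very intricate, and the upper Hessenberg Toeplitz families of~\cite{Chan} are a good example. Their members are described by a \textsl{symbol}: a Laurent series with a pole at the origin, which in general converges only inside the unit circle.

When the symbol is a Laurent polynomial, Schmidt and Spitzer~\cite{SS} showed that the eigenvalues accumulate on a union of arcs, the \textsl{SS curves}, and Hirschman~\cite{Hirschman} found their distribution. Corless, Labahn, Piponi and Rafiee Sevyeri~\cite{CLPR} approach Laurent series by truncation. Their main theorem states that, for one subdiagonal, the SS curves of the truncations converge in the Hausdorff metric to a set of piecewise analytic arcs. They also observe that the convergence is fast and that the eigenvalues of the untruncated matrices follow the curves, but they prove neither observation.

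We identify the limit, allow any fixed number of subdiagonals, and prove both observations outside small exceptional sets. Convergence of the eigenvalues can fail only for countably many sequences of entries, and exponential convergence of the curves only for a set of dimension zero. The theorem of~\cite{CLPR} also needs a correction. Its proof follows the solutions of $a(z)=\lambda$ inside the unit disk, where $a$ is the symbol, and so it does not see the values that $a$ omits. We show that the SS curves can fill a whole disk of such values.

Omitted values have a history in this subject. With one subdiagonal, the characteristic polynomials are multiples of derivatives of Faber polynomials. The zeros of Faber polynomials were studied by Ullman~\cite{Ullman60} and by Kuijlaars and Saff~\cite{KS}, who obtain a limiting distribution when the omitted set has empty interior. Ullman~\cite{Ullman71} also studied Toeplitz matrices generated by semi-infinite Laurent series, and Day~\cite{Day} treated rational symbols. For general continuous symbols the limiting spectrum is unstable under uniform approximation~\cite{BG03}, so truncation is not automatically harmless. Localization and distribution results for selected Bohemian examples are in~\cite{Bogoya}.

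Our first three lemmas are a version of this classical material that is uniform in the symbol. They use logarithmic potentials as in~\cite{Hirschman,Widom}, together with the products of fewer or more zeros that appear, for banded matrices, in the work of Duits and Kuijlaars~\cite{DK}. The new part is what follows from the finiteness of the population.

Here there is a link with number theory. Salem~\cite{Salem} and Cantor~\cite{Cantor} showed that mild restrictions on the values of a power series with integer coefficients force it to be rational, and we use Cantor's theorem for lattice populations. There is also a link with probability. Nazarov, Nishry and Sodin~\cite{NNS} proved, as a special case of a much more general theorem, that a power series with random $\pm1$ coefficients almost surely takes every value. We prove a counting statement of this kind for every finite population.

\section{Organization of the paper}

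Section~\ref{sec:questions} fixes the notation and lists our questions with their answers. Section~\ref{sec:main} contains the theorems and proofs. The main result is Theorem~\ref{thm:main}, a Schmidt--Spitzer theorem for Bohemian Laurent series. Theorem~\ref{thm:periodic} and two examples treat eventually periodic entries. Theorem~\ref{thm:rate} gives the arcs and the rate of convergence, and Theorem~\ref{thm:family} gives the limit of the whole family. Section~\ref{sec:conclusion} says what remains open.

\section{Some questions of interest}\label{sec:questions}

Fix a finite population $P\subset\C$ with at least two elements, an integer $q\ge1$, and complex numbers $t_{-q},\dots,t_0$ with $t_{-q}\ne0$. Put $t_k=0$ for $k<-q$. A sequence $t=(t_1,t_2,\dots)\in P^\N$ defines
\[
a(z)=a^t(z)=\sum_{k\ge-q}t_kz^k,\qquad a_m(z)=\sum_{k=-q}^{m-1}t_kz^k,\qquad T_n(a)=(t_{j-i})_{i,j=1}^n .
\]
Thus $T_n(a)=T_n(a_n)$ has $q$ subdiagonals. The setting of~\cite{CLPR} is $q=1$, $t_{-1}=-1$, $t_0=0$. We call $t$ \textsl{nonterminating} if infinitely many $t_k$ are nonzero; otherwise the matrices are banded and the classical theory applies. We call $P$ a \textsl{lattice population} if it lies in a translate of $\omega_1\mathbb Z+\omega_2\mathbb Z$ for some $\mathbb R$-linearly independent $\omega_1,\omega_2$. Every finite subset of $\mathbb Q(\ii)$ or $\mathbb Q(\sqrt{-3})$ qualifies, and this includes all populations pictured in~\cite{CLPR}.

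Let $\rho_1\le\rho_2\le\cdots$ be the moduli of all the zeros of the polynomial $z^q(a_m(z)-\lambda)$. The SS curves of $a_m$ form the set
\[
S(a_m)=\{\lambda\in\C:\rho_q=\rho_{q+1}\}.
\]
For the full symbol put $b_\lambda(z)=z^q(a(z)-\lambda)/t_{-q}$. This is holomorphic in the unit disk $\D$, and $b_\lambda(0)=1$. Let $r_1\le r_2\le\cdots$ be the moduli of its zeros in $\D$, with multiplicity. If there are only finitely many, \textsl{continue the list with $1$'s}. We write $r_i(a,\lambda)$ when necessary, and define
\begin{gather*}
\Lambda(a)=\{\lambda:r_q=r_{q+1}\},\qquad K(a)=\{\lambda:r_q=1\}\subset\Lambda(a),\\
G_a(\lambda)=\log|t_{-q}|-\sum_{i=1}^q\log r_i(a,\lambda),\qquad \mu_a=\frac1{2\pi}\Delta G_a .
\end{gather*}
The set $K(a)$ consists of the values that $a$ takes fewer than $q$ times. By the argument principle, $\lambda\in\Lambda(a)$ if and only if every curve $a(re^{\ii\theta})$, $0<r<1$, passes through $\lambda$ or has nonzero winding number about it. These curves serve as enclosures in~\cite{CLPR}.

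The first question is whether the enclosures determine the limit, and whether the eigenvalues of $T_n(a)$ converge to it. Both answers are yes for all but countably many $t$. For a lattice population they are yes for every $t$ that is not eventually periodic (Theorem~\ref{thm:main}).

The second is whether the SS curves always converge. They do when $q=1$ and $P$ is a lattice population (Corollary~\ref{cor:hess}), but they need not when $q=2$ (Example~\ref{ex:diverge}).

The third is whether the limit consists of arcs, and how quickly it is reached. It may contain a disk (Example~\ref{ex:disk}). Outside a set of $t$ of dimension zero, however, it is a finite union of analytic arcs and the rate is exponential (Theorem~\ref{thm:rate}).

The last is whether the plot of all $(\#P)^{n-1}$ spectra has a limit. It always does (Theorem~\ref{thm:family}).

\section{The Effect of a Finite Population}\label{sec:main}

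We write $\T$ for the unit circle. The \textsl{eigenvalue measure} of an $n\times n$ matrix gives mass $1/n$ to each eigenvalue, counted with multiplicity. Convergence of measures is weak convergence. Convergence of sets is in the Hausdorff metric $d_H$. For nonempty compact subsets of a fixed disk, this means that $\liminf X_m$ (the limits of sequences $x_m\in X_m$) equals $\limsup X_m$ (their accumulation points). We use three published results.

\begin{known}[Schmidt--Spitzer~\cite{SS}, Hirschman~\cite{Hirschman}]\label{thm:A}
Suppose $a_m$ contains a positive power of $z$. As $n\to\infty$, $\spec T_n(a_m)\to S(a_m)$, and the eigenvalue measures converge to a measure $\nu_m$ supported on $S(a_m)$. It is given by $\nu_m=\frac1{2\pi}\Delta H_m$, where $H_m=\log|t_{-q}|-\sum_{i\le q}\log\rho_i$.
\end{known}

\begin{known}[Baxter, Gohberg--Feldman, Szeg\H{o}; see {\cite[Chs.~2 and~5]{BS}}]\label{thm:B}
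Let $\phi\in C^\infty(\T)$ have no zeros and winding number zero, and form $T_n(\phi)$ from its Fourier coefficients. For large $n$ these matrices have uniformly bounded inverses, and
$\frac1n\log|\det T_n(\phi)|\to\frac1{2\pi}\int_0^{2\pi}\log|\phi(e^{\ii\theta})|\,d\theta$.
\end{known}

A function on $\D$ is \textsl{of bounded type} if it is a quotient of two bounded holomorphic functions.

\begin{known}[Cantor~\cite{Cantor}]\label{thm:C}
A holomorphic function of bounded type in $\D$ with integer Taylor coefficients is rational.
\end{known}

\subsection{Zeros of the symbol}

Let $\cA$ be the set of symbols with $t_k\in P\cup\{0\}$ for all $k\ge1$; it contains the truncations. It is compact under coefficientwise convergence, which implies locally uniform convergence in $0<|z|<1$. Let $\delta$ be the least distance between two points of $P\cup\{0\}$. By Hurwitz's theorem each $r_i$ is positive and continuous on $\cA\times\C$, so $G_a(\lambda)$ is jointly continuous.

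Jensen's formula gives, for $0<r<1$,
\begin{equation}\label{eq:jensen}
I(r):=\frac1{2\pi}\int_0^{2\pi}\log|a(re^{\ii\theta})-\lambda|\,d\theta=\log|t_{-q}|-q\log r+\sum_i\log^+\frac r{r_i}.
\end{equation}
Hence $G_a(\lambda)=\inf_rI(r)$, and $G_a(\lambda)=I(r)$ when $r_q\le r\le r_{q+1}$.

A diagonal similarity turns $T_n(a)$ into the Toeplitz matrix of $a(rz)$, and $\|T_n(\phi)\|\le\max_\T|\phi|$. Let $L$ bound $|a|$ on $|z|=1/2$ for all $a\in\cA$. Then all spectra lie in $|\lambda|\le L$. By Rouch\'e's theorem so do all the sets $\Lambda(a)$, and so do the sets $S(a_m)\subset\Lambda(a_m)$. Put $\Omega=\{|\lambda|\le L+1\}$.

\begin{lemma}\label{lem:sub}
Let $a\in\cA$, $j\ge0$ and $0<R\le1$. Then $V_j(\lambda)=\sum_{i\le j}\log^+(R/r_i)$ is subharmonic in $\C$. Moreover, $\sum_{i\le j}\log r_i$ is harmonic where $r_j<r_{j+1}$.
\end{lemma}
\begin{proof}
The value $V_j(\lambda)$ is the largest sum $\sum\log(R/|z_i|)$ over at most $j$ zeros of $b_\lambda$, counted with multiplicity. Take a maximizing choice at $\lambda_0$, and let $N$ be a common multiple of the multiplicities of the chosen zeros. They continue to holomorphic functions $z_i(s)$ near $s=0$ that form an admissible choice at $\lambda_0+s^N$. So $V_j(\lambda_0+s^N)\ge\sum\log(R/|z_i(s)|)$, with equality at $s=0$. Averaging over small circles gives the sub-mean-value inequality.

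Where $r_j<r_{j+1}$, a fixed circle locally separates the first $j$ zeros from the others. Their product is therefore holomorphic and nonzero.
\end{proof}

By~\eqref{eq:jensen} with $r=1/2$, $G_a(\lambda)=\log|\lambda|+o(1)$ at infinity. So $\mu_a$ is a probability measure, and its support lies in $\Lambda(a)$.

\begin{lemma}\label{lem:dich}
Let $a\in\cA$. The sets $\Lambda(a)$ and $K(a)$ have the same interior. If $G_a$ is harmonic on an open disk $U$, then $U\cap\Lambda(a)=\emptyset$ or $U\subset K(a)$. In particular $\Lambda(a)\setminus\inte K(a)\subset\supp\mu_a$.
\end{lemma}
\begin{proof}
Since $K(a)$ is closed, the first claim can fail only if $\Lambda(a)\setminus K(a)$ contains a disk. Choose $\lambda_0$ in it that is not one of the countably many critical values of $a$. Choose $r\in(r_q,1)$ so that $b_{\lambda_0}$ has no zero on $|z|=r$. Near $\lambda_0$, the zeros in $|z|<r$ are nonconstant holomorphic functions $z_i(\lambda)$, and there are more than $q$ of them.

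The group $\Gamma=\{\omega\in\T:a(\omega z)\equiv a(z)\}$ consists of $q$th roots of unity. It splits the $z_i$ into orbits of size $\#\Gamma$, a divisor of $q$. Thus $r_q=r_{q+1}$ forces two different orbits to have the same modulus. There are finitely many pairs, so one pair $z_i,z_k$ from different orbits has $|z_i|=|z_k|$ on a disk. Then $z_i=\omega z_k$ with constant $\omega\in\T$, and $a(\omega z)=a(z)$ on an open set. So $\omega\in\Gamma$, a contradiction.

Now take $R=1$ in Lemma~\ref{lem:sub}. We have
\begin{equation}\label{eq:gap}
\log(r_{q+1}/r_q)=2V_q-V_{q-1}-V_{q+1}.
\end{equation}
If $G_a$ is harmonic on $U$, this nonnegative function is superharmonic there. It therefore vanishes nowhere or everywhere on $U$. In the second case $U\subset\inte\Lambda(a)\subset K(a)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $a^{(l)}\to a$ in $\cA$ and $n_l\to\infty$. Then $\limsup\spec T_{n_l}(a^{(l)})\subset\Lambda(a)$. If $K(a)$ has empty interior, these spectra converge to $\Lambda(a)=\supp\mu_a$, and the eigenvalue measures converge to $\mu_a$.
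\end{lemma}
\begin{proof}
Write $n=n_l$ and $u_l(\lambda)=\frac1n\log|\det T_n(a^{(l)}-\lambda)|$. For fixed $\lambda$ and $r<1$, the functions $\phi_l(z)=a^{(l)}(rz)-\lambda$ converge uniformly on $\T$ to $\phi(z)=a(rz)-\lambda$.

If $\lambda\notin\Lambda(a)$, choose $r_q<r<r_{q+1}$. Theorem~\ref{thm:B} applies to $\phi$, so $T_n(\phi_l-w)=T_n(\phi)(\mathrm{Id}+X)$ with $\|X\|\le C|w|+o(1)$. Hence a fixed neighbourhood of $\lambda$ is eventually free of eigenvalues. Taking $w=0$ also gives $u_l(\lambda)\to I(r)=G_a(\lambda)$.

For arbitrary $\lambda$, $r$ and $\eps>0$, and large $l$,
\[
T_n(\phi_l)^*T_n(\phi_l)\le T_n(|\phi_l|^2)\le T_n(|\phi|^2+\eps).
\]
Apply Theorem~\ref{thm:B} to $|\phi|^2+\eps$, let $\eps\to0$, and minimize over $r$. This gives $\limsup u_l\le G_a$ everywhere.

Let $\mu$ be a subsequential limit of the eigenvalue measures, and put $u(\lambda)=\int\log|\lambda-x|\,d\mu(x)$. Along the subsequence $u_l\to u$ in $L^1_{\rm loc}$, so $u\le G_a$ almost everywhere. Also $u=G_a$ off $\Lambda(a)$. If $K(a)$ has empty interior, the complement of $\Lambda(a)$ is dense by Lemma~\ref{lem:dich}. As $u$ is upper semicontinuous and $G_a$ is continuous, $u\ge G_a$ everywhere. Thus $\mu=\mu_a$. Every point of $\supp\mu_a$ is then a limit of eigenvalues, and $\supp\mu_a=\Lambda(a)$ by Lemma~\ref{lem:dich}.
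\end{proof}

\subsection{Omitted values and the main theorem}

We must now decide when $K(a)$ can have interior points. Let $\cN$ be the set of $t\in P^\N$ for which $f_t(z)=\sum_{k\ge1}t_kz^k$ is of bounded type. It depends only on $P$, and it contains all eventually periodic sequences.

\begin{lemma}\label{lem:omit}
Let $t\in P^\N$ and $a=a^t$. Every open disk in $K(a)$ contains an open disk $U$ for which there are $j<q$, $r_0\in(0,1)$ and $\eps>0$ such that, for all $\lambda\in U$,
\begin{equation}\label{eq:omit}
b_\lambda\text{ has exactly $j$ zeros in }|z|<r_0,\qquad |a(z)-\lambda|\ge\eps\quad\text{for }r_0\le|z|<1 .
\end{equation}
If $K(a)$ contains a disk, then $t\in\cN$.
\end{lemma}
\begin{proof}
Choose $\lambda_0$ in the given disk so that the number $j<q$ of zeros of $b_{\lambda_0}$ is as large as possible. Take $r_0<1$ larger than their moduli. If $\eps$ is small and $|\lambda-\lambda_0|<2\eps$, then $b_\lambda$ has $j$ zeros in $|z|<r_0$ by Rouch\'e's theorem, and no others by maximality. So $|a-\lambda_0|\ge2\eps$ on $r_0\le|z|<1$, and we take $U=\{|\lambda-\lambda_0|<\eps\}$. If $p$ is a polynomial with the same zeros as $b_{\lambda_0}$, then $p/b_{\lambda_0}$ is bounded in $\D$. Hence $b_{\lambda_0}$, and with it $f_t$, is of bounded type.
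\end{proof}

\begin{lemma}\label{lem:countable}
The set $\cN$ is countable. For a lattice population it consists exactly of the eventually periodic sequences.
\end{lemma}
\begin{proof}
For $t\in\cN$ write $f_t=p_t/g_t$ with $p_t,g_t$ bounded and $g_t(0)=1$. If $s\ne t$ are in $\cN$, the first nonzero Taylor coefficient of
\[
p_sg_t-p_tg_s=g_sg_t\,(f_s-f_t)
\]
has modulus at least $\delta$. In Hardy space norms, therefore,
\[
\delta\le\|p_sg_t-p_tg_s\|_1\le\|p_s-p_t\|_2\|g_t\|_2+\|p_t\|_2\|g_s-g_t\|_2 .
\]
So each pair $(p_t,g_t)$ has a neighbourhood in $H^2\times H^2$ containing no $(p_s,g_s)$ with $s\ne t$. That space is separable, so $\cN$ is countable.

For a lattice population write $t_k=\beta+\omega_1x_k+\omega_2y_k$ with integers $x_k,y_k$. These integers are fixed complex linear combinations of $t_k$, $\overline{t_k}$ and $1$. If $f_t$ is of bounded type, so is $\overline{f_t(\bar z)}$, and hence so are $\sum x_kz^k$ and $\sum y_kz^k$. By Theorem~\ref{thm:C} both are rational, and so is $f_t$. Then, for large $k$, $t_k$ is a fixed function of a fixed number of preceding terms. Some block of that length recurs, so $t$ is eventually periodic.
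\end{proof}

\begin{theorem}\label{thm:main}
Let $q\ge1$, let $P$ be finite, let $t\in P^\N$ be nonterminating, and put $a=a^t$.
\begin{enumerate}
\item[(i)] The measures $\nu_m$ on the SS curves converge to $\mu_a$, and
\[
\Lambda(a)\setminus\inte K(a)\subset\liminf S(a_m)\subset\limsup S(a_m)\subset\Lambda(a).
\]
\item[(ii)] Suppose $t$ lies outside the countable set $\cN$; for a lattice population this just means that $t$ is not eventually periodic. Then $\Lambda(a)=\supp\mu_a$ is nowhere dense,
\[
S(a_m)\to\Lambda(a)\quad(m\to\infty),\qquad \spec T_n(a)\to\Lambda(a)\quad(n\to\infty),
\]
and the eigenvalue measures of $T_n(a)$ converge to $\mu_a$. The spectra and eigenvalue measures of $T_n(a_m)$ have the same limits whenever $\min(m,n)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\min(\rho_i,1)=r_i(a_m,\lambda)\to r_i(a,\lambda)$ locally uniformly in $\lambda$. This gives $\limsup S(a_m)\subset\Lambda(a)$.

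The degree of $z^q(a_m-\lambda)$ tends to infinity. For $\lambda$ in a compact set and large $m$, its reversed polynomial has bounded coefficients and a constant term of modulus at least $\delta$. By Jensen's formula, for each $\eps>0$ only boundedly many of the $\rho_i$ exceed $1+\eps$. So $\rho_q\le1+\eps$ for large $m$. It follows that $H_m\to G_a$ locally uniformly, and hence $\nu_m\to\mu_a$. Therefore $\supp\mu_a\subset\liminf S(a_m)$, and Lemma~\ref{lem:dich} completes the proof of (i).

If $t\notin\cN$, then $K(a)$ has empty interior by Lemma~\ref{lem:omit}. Part (ii) now follows from (i) and Lemmas~\ref{lem:dich}, \ref{lem:stable} and~\ref{lem:countable}.
\end{proof}

\subsection{Periodic sequences, disks, and divergence}

An eventually periodic sequence has a rational symbol, and $K(a)$ may then have interior. To see the SS curves there, we magnify the zeros near $\T$ by the factor $m$.

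\begin{theorem}\label{thm:periodic}
Let $t\in P^\N$ be eventually periodic and nonterminating. If $q=1$, or if the rational function $a'$ has no zero on $\T$, then $S(a_m)\to\Lambda(a)$.
\end{theorem}
\begin{proof}
Suppose not. By Theorem~\ref{thm:main}(i), some disk $U\subset K(a)$ misses $S(a_m)$ for infinitely many $m$. We may assume~\eqref{eq:omit}. Keeping only large $m$ in one residue class modulo the period, we have $a-a_m=z^mA/D$ with fixed coprime polynomials $A\ne0$ and $D$. Here $\deg A<\deg D$, and the zeros of $D$ are simple and lie on $\T$. Put
\[
E=z^qD,\qquad Q_\lambda=E\,(a-\lambda),\qquad W_\lambda=z^qA/Q_\lambda .
\]
Then $Q_\lambda$ is a polynomial, and
\begin{equation}\label{eq:W}
E\,(a_m-\lambda)=Q_\lambda\,(1-z^mW_\lambda).
\end{equation}
At a zero of $D$ we have $Q_\lambda=z^{q+m}A\ne0$, so $|W_\lambda|=1$ there. Together with~\eqref{eq:omit}, this shows that $Q_\lambda$ has no zero in $r_0\le|z|\le1$. After shrinking $U$, the functions $W_\lambda$ are uniformly bounded on that annulus. Let $M(\lambda)=\max_\T|W_\lambda|\ge1$. We claim that
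\begin{equation}\label{eq:M}
-m\log\rho_i\to\log M(\lambda)\qquad(j<i\le q,\ \lambda\in U).
\end{equation}

For large $m$, $a_m-\lambda$ has exactly $j$ zeros in $|z|\le r_0$. Any other zero with $|z|\le1$ satisfies $|z|^{-m}=|W_\lambda(z)|$. Hence $-m\log\rho_{j+1}$ is bounded above uniformly on $U$, and its upper limit is at most $\log M(\lambda)$. Conversely, let $z_0\in\T$ maximize $|W_\lambda|$, and pass to any subsequence on which $z_0^m$ has a limit $\omega$. With $z=z_0e^{-w/m}$, the function $1-z^mW_\lambda(z)$ converges locally uniformly to $1-\omega W_\lambda(z_0)e^{-w}$. The limit has infinitely many zeros on the line $\Re w=\log M(\lambda)$. By~\eqref{eq:W}, all but at most $\deg D$ of the zeros supplied by Hurwitz's theorem are zeros of $a_m-\lambda$. This proves~\eqref{eq:M}.

On $U$ both the first $j$ and the first $q$ zeros are separated in modulus from the rest. So $-m\sum_{j<i\le q}\log\rho_i$ is harmonic there. By Harnack's inequality the limit $(q-j)\log M$ is harmonic too. Fix $\lambda_0\in U$ and a maximizer $z_0$ for $\lambda_0$. The harmonic function $\log M(\lambda)-\log|W_\lambda(z_0)|$ is nonnegative and vanishes at $\lambda_0$. So \textsl{the same $z_0$ is a maximizer for every $\lambda\in U$}.

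It follows that $z_0W_\lambda'(z_0)/W_\lambda(z_0)$ is real for all $\lambda\in U$. Being holomorphic in $\lambda$, it is constant. Differentiating in $\lambda$ gives $EQ_\lambda'-E'Q_\lambda=0$ at $z_0$. This is impossible if $E(z_0)=0$, because then $E'(z_0)Q_\lambda(z_0)\ne0$. So $E(z_0)\ne0$ and $a'(z_0)=0$. This settles the case in which $a'$ has no zero on $\T$.

Let $q=1$. Then $j=0$, and $Q_\lambda$ has no zero in $\overline\D$. Note that $\Re\frac{z_0}{z_0-\alpha}\le\frac12$ for $|\alpha|\ge1$, $\alpha\ne z_0$, with equality when $|\alpha|=1$. Form $A^*$ from $A$ by replacing each factor $z-\alpha$ with $|\alpha|<1$ by $1-\bar\alpha z$. Then $A^*/Q_\lambda$ is holomorphic on $\overline\D$, and its modulus is largest at $z_0$. The outward derivative of the modulus is nonnegative there. Since $a'(z_0)=0$, this gives
\[
\frac{\deg A}2\ge\Re\frac{z_0(A^*)'(z_0)}{A^*(z_0)}\ge\Re\frac{z_0Q_\lambda'(z_0)}{Q_\lambda(z_0)}=\Re\frac{z_0E'(z_0)}{E(z_0)}=1+\frac{\deg D}2,
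\]
contradicting $\deg A<\deg D$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:periodic} together leave no exceptions in the following case.

\begin{corollary}\label{cor:hess}
If $q=1$ and $P$ is a lattice population, then $S(a_m)\to\Lambda(a)$ for every nonterminating $t\in P^\N$.
\end{corollary}

\begin{example}[The limit can contain a disk]\label{ex:disk}
In the setting of~\cite{CLPR}, take $t_k=-1$ for all $k\ge1$. With $x=1-\lambda$,
\[
a(z)=-\frac1z-\frac z{1-z},\qquad b_\lambda(z)=\frac{1-xz(1-z)}{1-z}.
\]
Since $|z(1-z)|<2$ in $\D$, the set $K(a)$ contains the disk $|\lambda-1|\le1/2$. By Theorem~\ref{thm:periodic}, so does the limit of the SS curves. This limit is not a finite or countable union of analytic arcs, contrary to the statement in~\cite{CLPR}.

The eigenvalues behave quite differently. The usual recurrence for Hessenberg determinants gives $\sum_{n\ge0}\det T_n(a-\lambda)\,z^n=1/b_\lambda(z)$. Hence $\det T_n(a-\lambda)=x^{(n-1)/2}\,\mathrm U_{n+1}(\sqrt x/2)$, where $\mathrm U_n$ is the Chebyshev polynomial of the second kind. All eigenvalues therefore lie in $[-3,1]$. So periodic sequences cannot be admitted in Theorem~\ref{thm:main}(ii).
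\end{example}

\begin{example}[The limit can fail to exist]\label{ex:diverge}
Let $q=2$ and
\[
a(z)=\frac{(1+z)^2}{z^2(1-z)}=z^{-2}+3z^{-1}+4+4z+4z^2+\cdots .
\]
We show that $1/5\in S(a_m)$ for all large even $m$, while a fixed disk $U$ about $1/5$ misses $S(a_m)$ for all large odd $m$.

Put $y=-z$, $n=m+2$ and $Q_\lambda(y)=(1-y)^2-\lambda y^2(1+y)$. For $|y|<1$, the equation $a_m=\lambda$ reads $Q_\lambda(y)=4(-1)^my^n$. The cubic $5Q_{1/5}=-y^3+4y^2-10y+5$ is decreasing on $\mathbb R$. It has one zero in $(0,1)$, and its other two zeros are conjugate, with product greater than $5$. With $u=1-\cos\theta$ we have
\[
25\,|Q_{1/5}(e^{\ii\theta})|^2=4+38u+40u^3,
\]
so the minimum on $\T$ is attained only at $y=1$. Uniformly for $(s,\lambda)$ near $(0,1/5)$,
\[
h(s):=\log\frac{-4}{Q_\lambda(e^{-s})}=h_0+\tfrac52s+h_2s^2+O(s^3),\qquad h_0=\log\frac2\lambda,\quad h_2=\frac1{2\lambda}-\frac18 .
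\]
Both $h_0$ and $h_2$ are positive at $\lambda=1/5$. We choose first $\eps>0$ small, then $U$ small, and then $n$ large.

For $\lambda\in U$, the smallest zero of $a_m-\lambda$ stays near the zero of $Q_\lambda$ in $\D$. Every other zero in $\D$ is $y=e^{-s}$ with $|\Im s|\le\pi$ and $n\Re s=\log|4/Q_\lambda(e^{-s})|=O(1)$. If $|s|>\eps$, the uniqueness of the minimum gives $n\Re s\le\Re h_0-c$ for a fixed $c>0$. If $|s|\le\eps$, then
\[
ns=h(s)+\ii\pi k\qquad\text{for an integer }k\equiv m+1\pmod2 .
\]
For any integer $k$ this equation has at most one solution $s_k$ in $|s|\le\eps$, and it is simple, because $|h'|<n$. A solution requires $|k|\le\eps n$ and satisfies $s_k=O((1+|k|)/n)$. By Rouch\'e's theorem $s_0$ and $s_1$ exist, and both have $n\Re s_k\to\Re h_0$. So the second smallest zero comes from an $s_k$ of largest real part with $k\equiv m+1$.

Let $m$ be even and $\lambda=1/5$. Then $k$ is odd, so this zero is not real. Its conjugate is also a zero, and $\rho_2=\rho_3$.

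Let $m$ be odd, and put $n'=n-5/2$. Substituting the equation into itself gives
\[
n'^3s_k=n'^2(h_0+\ii\pi k)+h_2(h_0+\ii\pi k)^2+O\big((1+|k|)^3/n\big).
\]
For $k\ne0$ it follows that
\[
n'^3\,\Re(s_k-s_0)=-\pi^2k^2\Re h_2-2\pi k\,\Im(h_0h_2)+O(\eps k^2)<0,
\]
because $\eps$ is small and $\Im(h_0h_2)$ is small on $U$. So $\rho_2<\rho_3$ throughout $U$.
\end{example}

\subsection{Arcs and rapid convergence}

The best case is $K(a)=\emptyset$. Let $\cE=\{t\in P^\N:K(a^t)\ne\emptyset\}$. This set is closed, by the continuity of $r_q$ and the compactness of $\Omega$. We show that it is very small.

\begin{lemma}\label{lem:count}
The elements of $\cE$ have at most $\exp(Cn^{3/4})$ different initial segments $(t_1,\dots,t_n)$, where $C$ does not depend on $n$.
\end{lemma}
\begin{proof}
Constants here depend only on $P$ and $t_{-q},\dots,t_0$, and we may assume that $n$ is large. For each $t\in\cE$ choose $\lambda\in K(a^t)$. Write $b_\lambda=pv$, where $p=\prod(1-z/z_i)$ is the product over the zeros in $\D$. Then $\deg p<q$, the function $v$ has no zeros, and $v(0)=1$. The coefficients of $p$ are bounded, because $r_1$ is bounded below on $\cA\times\Omega$.

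For $0\le R<1$, some radius in $[R,(1+R)/2]$ is at distance at least $(1-R)/(4q)$ from every $|z_i|$. By the maximum principle, every holomorphic $F$ on $\D$ satisfies
\begin{equation}\label{eq:divide}
\max_{|z|\le R}|F|\le C(1-R)^{-q}\max_{|z|\le(1+R)/2}|pF| .
\end{equation}
Since $|b_\lambda|\le C/(1-|z|)$, this gives the first of the bounds
\begin{equation}\label{eq:v}
|v(z)|\le\frac C{(1-|z|)^{q+1}},\qquad \big|\log|v(z)|\big|\le\frac C{1-|z|}\log\frac2{1-|z|}.
\end{equation}
The second follows from the first by Harnack's inequality in the disk of radius $(1+|z|)/2$.

Put $N=\lceil\log n\rceil$, $\eta=\exp(-n^{3/4})$ and $u=v^{1/N}=\sum u_iz^i$, with $u_0=1$. By~\eqref{eq:v}, $|u|\le C$ on $|z|=1-1/n$, so $\sum_{i\le n+q}|u_i|^2\le C$. Give $t$ a \textsl{label} made of three items:
\begin{itemize}
\item the entries $t_1,\dots,t_{k_0}$, where $k_0$ is a large constant;
\item $\lambda$ and the coefficients of $p$, rounded to nearest points of $\eta\,\mathbb Z[\ii]$;
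\item $u_0,\dots,u_{n+q}$, rounded to nearest points of $N^{-2}\mathbb Z[\ii]$.
\end{itemize}
At most $CN^4$ numbers in the last item are nonzero, and each has at most $CN^4$ possible values. So there are at most $C\eta^{-2q}\exp(C\log^5n)$ labels. It remains to prove that the label determines $t_1,\dots,t_n$.

Suppose $t$ and $\tilde t$ have the same label and first differ at an index $k$ with $k_0<k\le n$. Mark the objects belonging to $\tilde t$ with tildes, and put $l=k+q$. Then
\[
\tilde p\,(\tilde v-v)=\tilde b_{\tilde\lambda}-b_\lambda+(p-\tilde p)v=z^lF+E,
\]
where
\[
F=\sum_{i\ge k}\frac{\tilde t_i-t_i}{t_{-q}}z^{i-k},\qquad E=\frac{\lambda-\tilde\lambda}{t_{-q}}z^q+(p-\tilde p)v .
\]
We have $|F(0)|\ge\delta/|t_{-q}|$, $|F|\le C/(1-|z|)$ and $|E|\le C\eta(1-|z|)^{-q-1}$.

Take $R=1-k^{-1/3}$ and $x=\tilde v/v-1$. By~\eqref{eq:divide}, \eqref{eq:v} and $\eta\le\exp(-k^{3/4})$,
\[
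|x|\le\exp\big(Ck^{1/3}\log k-\tfrac12k^{2/3}\big)\le\tfrac12\qquad(|z|\le R),
\]
provided $k_0$ is large. Since $x(0)=0$, on this disk
\[
N(\tilde u-u)=Nu\big((1+x)^{1/N}-1\big)=(\tilde v-v)Y,\qquad Y=\frac uv\int_0^1(1+\tau x)^{1/N-1}d\tau .
\]
Here $Y(0)=1$ and $|Y|\le\exp(Ck^{1/3}\log k)$. Compare the coefficients of $z^l$ in
\[
N\tilde p\,(\tilde u-u)=z^lFY+EY .
\]
On the left the coefficient is $O(1/N)$, because the labels agree. On the right, Cauchy's estimate on $|z|=R$ shows that it is $F(0)+O(\eta\exp(Cn^{2/3}))$. For large $n$ this contradicts $|F(0)|\ge\delta/|t_{-q}|$.
\end{proof}

Give two sequences that first differ at index $k$ the distance $(\#P)^{-k}$, so that $P^\N$ has Hausdorff dimension one.

\begin{theorem}\label{thm:rate}
The closed set $\cE$ has Hausdorff dimension zero. Let $t\in P^\N\setminus\cE$ and $a=a^t$. Then $\Lambda(a)$ is a finite union of analytic arcs together with their endpoints. There are $C$ and $\theta<1$, depending on $a$, such that for all large $m$
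\[
d_H\big(S(a_m),\Lambda(a)\big)\le C\theta^m .
\]
The same bound holds for $d_H(\Lambda(\tilde a),\Lambda(a))$ whenever $\tilde a\in\cA$ and $\tilde a_m=a_m$.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:count}. Since $K(a)=\emptyset$, we can choose $R<R'<1$ with $r_q<R$ on $\Omega$. Put $\hat r_i=\min(r_i,R)$ and $\gamma=\log(\hat r_{q+1}/\hat r_q)$. In $\Omega$, the function $\gamma$ vanishes exactly on $\Lambda(a)$.

For $\rho\le R$, the condition that $b_\lambda$ has at least $i$ zeros in $|z|\le\rho$ is a first-order condition on finitely many derivatives of $b_\lambda$, restricted to $|z|\le R$. So the continuous functions $\hat r_i$ are subanalytic on $\Omega$. We use two standard facts~\cite{BM,DM}. A compact subanalytic plane set with empty interior is a finite union of points and analytic arcs of finite length. A continuous subanalytic function $f\ge0$ on a closed disk, with nonempty zero set $Z$, satisfies the \L ojasiewicz inequality $f\ge c\dist(\cdot,Z)^\kappa$ for some $c,\kappa>0$.

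By Lemma~\ref{lem:dich}, the first fact applies to $\Lambda(a)=\supp\mu_a$. There are no isolated points, because $G_a$ is finite and so $\mu_a$ has no atoms. The second fact gives
\begin{equation}\label{eq:loj}
\gamma\ge\hat r_{q+1}-\hat r_q\ge c\dist(\lambda,\Lambda(a))^\kappa\qquad(\lambda\in\Omega).
\end{equation}

For $\lambda\in\Omega$, Jensen's formula bounds the number of zeros $z_i$ of $b_\lambda$ in $|z|<R'$ by a constant $\ell$. Dividing by their Blaschke product for that disk and applying Harnack's inequality, we get $|b_\lambda(z)|\ge c\prod|z-z_i|$ on $|z|\le R$. If $\tilde a_m=a_m$, then $|\tilde b_\lambda-b_\lambda|\le CR^m$ there. Put $\eta=C_1R^{m/\ell}$ with $C_1$ large, and let $m$ be large. By Rouch\'e's theorem, $b_\lambda$ and $\tilde b_\lambda$ have equally many zeros in $|z|<\rho$ whenever $\rho\le R$ is at distance at least $\eta$ from all the $|z_i|$. The remaining radii have total length at most $2\ell\eta$, so each $\hat r_i$ changes by at most that amount. Consequently, on $\Omega$,
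\begin{equation}\label{eq:close}
|\tilde\gamma-\gamma|\le C\eta\qquad\text{and}\qquad r_q(\tilde a,\lambda)<R .
\end{equation}

If $\lambda\in\Lambda(\tilde a)$, then~\eqref{eq:loj} and~\eqref{eq:close} give $\dist(\lambda,\Lambda(a))^\kappa\le C\eta$.

Conversely, suppose a disk $U$ of radius $s\le1$, centred at a point of $\Lambda(a)$, misses $\Lambda(\tilde a)$. As in~\eqref{eq:gap}, but with the present $R$, Lemma~\ref{lem:sub} shows that $\tilde\gamma$ is superharmonic on $U$. Its mean over $U$ is at most its value at the centre. By~\eqref{eq:close}, the mean of $\gamma$ over $U$ is therefore at most $C\eta$. For $\tau\le1$, the $\tau$-neighbourhood of the arcs has area at most $C\tau$. So half of $U$ lies at distance at least $cs^2$ from $\Lambda(a)$, and~\eqref{eq:loj} gives $s^{2\kappa}\le C\eta$.

This proves the bound for $\Lambda(\tilde a)$, with $\theta=R^{1/(2\kappa\ell)}$. For $\tilde a=a_m$, the second part of~\eqref{eq:close} shows that $\Lambda(a_m)=S(a_m)$.
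\end{proof}

\begin{remark}
The set $\cE$ can be uncountable, so Theorem~\ref{thm:main} reaches many sequences that Theorem~\ref{thm:rate} does not. In the setting of~\cite{CLPR} with $P=\{-1,1\}$, each zero-free product $\prod_{k\ge0}(1\pm z^{2^k})$ equals $b_\lambda$ for some $t$ and some $\lambda=\pm1$.
\end{remark}

\subsection{The picture of the whole family}

A Bohemian plot shows the set $\Sigma_n=\bigcup_{t\in P^\N}\spec T_n(a^t)$. It is coloured according to $\bar\mu_n$, the average of the eigenvalue measures of the $(\#P)^{n-1}$ matrices. Let $dt$ be the uniform product probability measure on $P^\N$.

\begin{theorem}\label{thm:family}
For every $q\ge1$ and every finite population with at least two elements,
\[
\Sigma_n\to\Sigma:=\bigcup_{t\in P^\N}\Lambda(a^t),\qquad \bar\mu_n\to\bar\mu:=\int\mu_{a^t}\,dt,\qquad\text{and}\qquad\supp\bar\mu=\Sigma .
\]
\end{theorem}
\begin{proof}
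The countable set $\cN$ has measure zero and contains the terminating sequences. So $\bar\mu_n\to\bar\mu$, by Theorem~\ref{thm:main} and dominated convergence. With Lemma~\ref{lem:stable} and the compactness of $P^\N$, this gives
\[
\supp\bar\mu\subset\liminf\Sigma_n\subset\limsup\Sigma_n\subset\Sigma .
\]
It remains to show that an open disk $U$ with $\bar\mu(U)=0$ misses $\Sigma$. For almost every sequence $s$, the function $G_{a^s}$ is harmonic on $U$. Such sequences are dense, so by continuity this holds for \textsl{every} $s\in P^\N$. Suppose $U$ meets $\Lambda(a)$, where $a=a^t$. Then $U\subset K(a)$ by Lemma~\ref{lem:dich}, and after shrinking $U$ we have~\eqref{eq:omit}. We obtain a contradiction by changing a few distant entries of $t$.

By Lemma~\ref{lem:omit} and Fatou's theorem, $a$ has finite nontangential limits almost everywhere on $\T$. Let $X$ be their essential range, and put $d(\lambda)=\dist(\lambda,X)$, so that $d\ge\eps$ on $U$. If $B$ is the finite Blaschke product with the zeros of $b_\lambda$, then $B/(a-\lambda)$ is bounded in $\D$, with supremum $1/d(\lambda)$. Hence
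\begin{equation}\label{eq:d}
\liminf_{|z|\to1}|a(z)-\lambda|\ge d(\lambda)\qquad(\lambda\in U).
\end{equation}

Choose an integer $J\ge2$ with $J\delta>\sup_Ud$, and positive numbers $\alpha_1,\dots,\alpha_J$ that are linearly independent over $\mathbb Q$. For large $m$, replace the entries of $t$ at the positions $k_l=\lfloor\alpha_lm\rfloor$ by other elements of $P$. Along a subsequence of $m$, the new symbols are
\[
a^{(m)}(z)=a(z)+\sum_{l=1}^Jc_lz^{k_l}
\]
with fixed $c_l$ satisfying $|c_l|\ge\delta$. Put $\psi(w)=\sum_l|c_l|e^{-\alpha_lw}$, and define $\sigma(\lambda)>0$ by $\psi(\sigma(\lambda))=d(\lambda)$. We claim that
\begin{equation}\label{eq:sigma}
-m\log r_i(a^{(m)},\lambda)\to\sigma(\lambda)\qquad(j<i\le q,\ \lambda\in U).
\end{equation}

For large $m$, $a^{(m)}-\lambda$ has exactly $j$ zeros in $|z|\le r_0$. Any other zero, of modulus $e^{-x/m}$, satisfies
\[
\eps\le|a(z)-\lambda|\le\sum_l|c_l|e^{-xk_l/m}.
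\]
So $x$ is bounded uniformly on $U$, and~\eqref{eq:d} gives $x\le\sigma(\lambda)+o(1)$.

For the opposite inequality, choose $\zeta\in\T$ where $a$ has a nontangential limit $v$ with $|v-\lambda|=\psi(\sigma')$. Here $\sigma'>0$ can be taken as close to $\sigma(\lambda)$ as we wish. On any subsequence along which all the $\zeta^{k_l}$ converge,
\[
a^{(m)}(\zeta e^{-w/m})-\lambda\to F(w)=v-\lambda+\sum_lc_l'e^{-\alpha_lw},\qquad |c_l'|=|c_l|,
\]
locally uniformly in $\Re w>0$. By Kronecker's theorem, there is a sequence of real $\tau\to\infty$ along which $F(w+\ii\tau)$ converges locally uniformly to $(v-\lambda)(1-\psi(w)/\psi(\sigma'))$. This nonconstant function vanishes at $\sigma'$. By Hurwitz's theorem, $F$ has infinitely many zeros in every strip $|\Re w-\sigma'|<\eps'$. A second application of Hurwitz's theorem gives $\liminf(-m\log r_q)\ge\sigma'$, and~\eqref{eq:sigma} follows.

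The functions $-m\sum_{j<i\le q}\log r_i(a^{(m)},\lambda)$ are uniformly bounded on $U$. They are harmonic there, because $G_{a^{(m)}}$ is harmonic and so, by Lemma~\ref{lem:sub}, is the sum over $i\le j$. Hence $\sigma$ is harmonic, and
\[
\Delta\log d=(\log\psi)''(\sigma)\,|\nabla\sigma|^2 .
\]
Now $(\log\psi)''>0$ on $\mathbb R$ by the Cauchy--Schwarz inequality, since $J\ge2$. On the other hand, $\log d=\inf_{v\in X}\log|\lambda-v|$ is superharmonic on $U$. So $\sigma$, and hence $d$, is constant on $U$. This is absurd, because $d$ decreases as $\lambda$ moves towards a nearest point of $X$.
\end{proof}

\begin{remark}
In the setting of~\cite{CLPR}, if $-1\in P$, the eigenvalues of the family become dense in the disk of Example~\ref{ex:disk}. This happens although the sequence that produces the disk gives only real eigenvalues.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

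The only obstruction we meet to a Schmidt--Spitzer theorem for these Laurent series is an open set of values taken fewer than $q$ times. A finite population makes this rare, and a lattice population confines it to eventually periodic sequences.

One case is not settled here. For a population that lies in no lattice, such as the fifth roots of unity, we have proved that $\cN$ is countable, but not that all its members are eventually periodic. If $\cN$ has other members, Theorem~\ref{thm:main}(i) still applies to them, but Hausdorff convergence of their SS curves is left open when $K(a)$ has interior. Must a power series of bounded type with finitely many distinct coefficients be rational? A positive answer would remove the lattice hypothesis from Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:hess}. Theorems~\ref{thm:periodic}, \ref{thm:rate} and~\ref{thm:family} do not depend on the answer.

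We have also not classified the periodic sequences for which the curves diverge when $q\ge2$. Finally, the fractal edges seen in~\cite{CLPR} can now be studied on the single compact set $\Sigma$. It would be interesting to know the Hausdorff dimension of its boundary.

\begin{thebibliography}{99}
\small
\bibitem{BM} E.~Bierstone and P.~D.~Milman. Semianalytic and subanalytic sets. \textit{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{Bogoya} M.~Bogoya, S.~Serra-Capizzano and K.~Trotti. Upper Hessenberg and Toeplitz Bohemian matrix sequences: a note on their asymptotical eigenvalues and singular values. \textit{Electron. Trans. Numer. Anal.} 55 (2022), 76--91.
\bibitem{BG03} A.~B\"ottcher and S.~M.~Grudsky. Asymptotic spectra of dense Toeplitz matrices are unstable. \textit{Numer. Algorithms} 33 (2003), 105--112.
\bibitem{BS} A.~B\"ottcher and B.~Silbermann. \textit{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999.
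\bibitem{Cantor} D.~G.~Cantor. Power series with integral coefficients. \textit{Bull. Amer. Math. Soc.} 69 (1963), 362--366.
\bibitem{Chan} E.~Y.~S.~Chan, R.~M.~Corless, L.~Gonzalez-Vega, J.~R.~Sendra, J.~Sendra and S.~E.~Thornton. Upper Hessenberg and Toeplitz Bohemians. \textit{Linear Algebra Appl.} 601 (2020), 72--100.
\bibitem{CLPR} R.~M.~Corless, G.~Labahn, D.~Piponi and L.~Rafiee Sevyeri. Bohemian matrix geometry. arXiv:2202.07769, 2022.
\bibitem{Day} K.~M.~Day. Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function. \textit{Trans. Amer. Math. Soc.} 206 (1975), 224--245.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \textit{Duke Math. J.} 84 (1996), 497--540.
\bibitem{DK} M.~Duits and A.~B.~J.~Kuijlaars. An equilibrium problem for the limiting eigenvalue distribution of banded Toeplitz matrices. \textit{SIAM J. Matrix Anal. Appl.} 30 (2008), 173--196.
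\bibitem{Hirschman} I.~I.~Hirschman, Jr. The spectra of certain Toeplitz matrices. \textit{Illinois J. Math.} 11 (1967), 145--159.
\bibitem{KS} A.~B.~J.~Kuijlaars and E.~B.~Saff. Asymptotic distribution of the zeros of Faber polynomials. \textit{Math. Proc. Cambridge Philos. Soc.} 118 (1995), 437--447.
\bibitem{NNS} F.~Nazarov, A.~Nishry and M.~Sodin. Log-integrability of Rademacher Fourier series, with applications to random analytic functions. \textit{St. Petersburg Math. J.} 25 (2014), 467--494.
\bibitem{Salem} R.~Salem. Power series with integral coefficients. \textit{Duke Math. J.} 12 (1945), 153--172.
\bibitem{SS} P.~Schmidt and F.~Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. \textit{Math. Scand.} 8 (1960), 15--38.
\bibitem{Ullman60} J.~L.~Ullman. Studies in Faber polynomials. I. \textit{Trans. Amer. Math. Soc.} 94 (1960), 515--528.
\bibitem{Ullman71} J.~L.~Ullman. Toeplitz matrices associated with a semi-infinite Laurent series. \textit{Proc. London Math. Soc.} (3) 22 (1971), 164--192.
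\bibitem{Widom} H.~Widom. Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index. \textit{Oper. Theory Adv. Appl.} 48 (1990), 387--421.
\end{thebibliography}

\end{document}
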